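\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,float,algorithm,algorithmic,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\zprox}{\operatorname{zprox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\supp}{\operatorname{supp}}

\title{A sharp factorial batch threshold for sampled zeroth-order\\ proximal point algorithms in two or more dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
At fixed temperature, the Zeroth-Order Proximal Point Algorithm (ZOPPA) converges for every continuous objective that has a minimizer and an integrable Gibbs weight. For its sampled version (S-ZOPPA), Naldi, Labarri\`ere, Molinari and Villa proved almost sure convergence with polynomial batch sizes, assuming that the iterates stay bounded. They left the removal of this assumption open. We show that it cannot be removed, and we find the batch growth that replaces it. Consider predetermined batch sizes with $N_k\ge k$ and $N_{k+1}/N_k=k^{\beta+o(1)}$. There is an explicit constant $\beta^\star\approx0.3233$ with the following properties. If $\beta>\beta^\star$, then S-ZOPPA converges almost surely for every objective in the class above, in every dimension. If $\beta<\beta^\star$ and the dimension is at least two, then S-ZOPPA escapes to infinity with positive probability on a $C^\infty$ coercive objective for which ZOPPA is a global contraction. Thus polynomial batches, geometric batches and batches of size $(k!)^{0.32}$ can fail, while batches of size $(k!)^{0.33}$ always suffice. The obstruction is specific to predetermined batches: a simple stopping rule keeps the iterates bounded, and makes their cluster points fixed points of ZOPPA, with batches of nearly linear size.
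\end{abstract}

\section{Introduction}

We study the problem
\begin{equation}\tag{P}
\min_{x\in\R^d}f(x)
\end{equation}
when the only access to $f:\R^d\to\R$ is through its values. A derivative-free substitute for the proximal map was proposed in \cite{osher}. For a stepsize $\lambda>0$ and a temperature $\delta>0$, this Zeroth-Order Proximal Operator (ZOPO) is
\[
\zprox^\delta_{\lambda,f}(x)=\frac{\E_{y\sim\mathcal N(x,\lambda\delta I)}[\,y\,e^{-f(y)/\delta}]}{\E_{y\sim\mathcal N(x,\lambda\delta I)}[\,e^{-f(y)/\delta}]}.
\]
Iterating it gives ZOPPA. Replacing the two expectations at iteration $k$ by averages over a batch of $N_k$ samples gives the implementable method, S-ZOPPA. The same update is known as Consensus Hopping and as the Model Predictive Path Integral (MPPI) iteration; see \cite{fiedler}.

\paragraph{The boundedness assumption.}
Naldi, Labarri\`ere, Molinari and Villa \cite{naldi} proved that ZOPPA converges at any fixed temperature when $f$ is continuous, has a minimizer, and $e^{-f/\delta}$ is integrable. For S-ZOPPA they proved almost sure convergence when the soft Moreau envelope of $f$ is convex and $\sum_kN_k^{-1/2}<\infty$. That result has two hypotheses on the trajectory: the iterates are bounded, and the average sample weight stays away from zero. Removing the boundedness assumption is among the open directions of their paper. Their revised version \cite[Theorem 5.1]{naldi2} drops the second hypothesis and covers nonconvex envelopes with $N_k\asymp k^p$, $p>3$, but it still assumes boundedness.

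One might expect this assumption to be technical. The exact iteration decreases a coercive function, and the sampling error at any given point tends to zero. We show that the assumption is essential, and that the batch growth needed to do without it is faster than exponential.

\paragraph{Contributions.}
Say that a deterministic schedule has \emph{growth exponent} $\beta$ if $N_{k+1}/N_k=k^{\beta+o(1)}$. All results concern the class of objectives of \cite{naldi}.
\begin{itemize}
\item \textbf{Divergence below a factorial threshold.} We define a constant $\beta^\star\approx0.3233$. For every $d\ge2$ and every schedule with $N_k\ge k$ and growth exponent $\beta<\beta^\star$, we construct a $C^\infty$ objective, growing at least quadratically, on which S-ZOPPA escapes to infinity with positive probability. The Hessian of its soft Moreau envelope is uniformly as close as desired to $I/(2\lambda)$.
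\item \textbf{Convergence above the same threshold.} If $\beta>\beta^\star$, then in every dimension S-ZOPPA converges almost surely to a stationary point of the envelope. No convexity and no hypothesis on the trajectory are needed. Hence $\beta^\star$ is the exact critical exponent for every $d\ge2$, $\lambda$ and $\delta$.
\item \textbf{Role of adaptivity.} If each batch is extended until its total weight reaches a prescribed level, then batches of size $O(k\log^2k)$ suffice for almost sure boundedness and for stationarity of all cluster points.
\end{itemize}
Section~\ref{sec:setting} fixes the setting, and Section~\ref{sec:main} states the results and outlines the arguments. Complete proofs and a comparison with further work are in the appendices.

\section{Problem setting and algorithm}\label{sec:setting}

The parameters $\lambda,\delta>0$ are fixed throughout. We use the standing assumption of \cite{naldi}.

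\begin{assumption}\label{ass}
The function $f:\R^d\to\R$ is continuous, attains its minimum, and satisfies $\int e^{-f(y)/\delta}\,dy<\infty$.
\end{assumption}

The soft Moreau envelope of $f$ is
\[
f^{\lambda,\delta}(x)=-\delta\log\E_{y\sim\mathcal N(x,\lambda\delta I)}\big[e^{-f(y)/\delta}\big].
\]
It is shown in \cite{naldi} that, under Assumption~\ref{ass}, this function is real analytic and coercive, and that
\begin{equation}\label{eq:known}
\zprox^\delta_{\lambda,f}(x)=x-\lambda\nabla f^{\lambda,\delta}(x),\qquad \nabla^2f^{\lambda,\delta}(x)\preceq\lambda^{-1}I .
\end{equation}

\begin{algorithm}[H]
\caption{S-ZOPPA}\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} $x^0\in\R^d$, $\lambda,\delta>0$, positive integers $(N_k)_{k\ge0}$
\FOR{$k=0,1,\dots$}
\STATE draw fresh independent samples $y_1^k,\dots,y^k_{N_k}\sim\mathcal N(x^k,\lambda\delta I)$
\STATE $S_k=\sum_i e^{-f(y_i^k)/\delta}$, \quad $x^{k+1}=S_k^{-1}\sum_i y_i^k\,e^{-f(y_i^k)/\delta}$
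\ENDFOR
\end{algorithmic}
\end{algorithm}

Except in Section~\ref{sec:adaptive}, the schedule $(N_k)$ is deterministic. We measure its growth by
\[
\beta_k=\frac{\log(N_{k+1}/N_k)}{\log k},\qquad k\ge2 .
\]
Polynomial and geometric schedules have $\beta_k\to0$. The schedule $N_k=\lceil(k!)^\beta\rceil$ has $\beta_k\to\beta$.

\section{Main results}\label{sec:main}

\subsection{The critical exponent}

The threshold is obtained by running Heron's square-root iteration backwards along the integers.

\begin{lemma}\label{lem:constant}
There is a unique sequence $(\alpha_j)_{j\ge0}$ with $\sqrt{j+1}\le\alpha_j\le\sqrt{j+2}$ and
\[
\alpha_{j-1}=\frac12\Big(\alpha_j+\frac j{\alpha_j}\Big),\qquad j\ge1 .
\]
For every even $J\ge2$ and all nonnegative $\ell_0,\dots,\ell_J$ with $\ell_0=0$,
\begin{equation}\label{eq:variational}
\sum_{j=1}^J\big(j+(\ell_j-\ell_{j-1})^2-\ell_{j-1}^2\big)_+\ \ge\ 1+\alpha_1^2-\frac{30}J .
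\end{equation}
\end{lemma}
The proof, in Appendix~\ref{app:constant}, also gives $1.4467\le\alpha_1\le1.4468$. We set
\[
\beta^\star=\frac1{1+\alpha_1^2}\approx0.3233 .
\]

Informally, \eqref{eq:variational} is the cost of forgetting. Let $\ell_j$ be the distance from $x^{k-j}$ to $x^k$, in units of $\sqrt{2\lambda\delta\beta\log k}$. Suppose that batch $k-j$ found a narrow well of $f$, so that $x^{k-j+1}$ lies near that well. Between batch $k-j$ and batch $k$, the expected number of samples in the well is multiplied by about
\[
k^{\beta(j+(\ell_j-\ell_{j-1})^2-\ell_{j-1}^2)},
\]
or more. If this factor is large, the well can be missed at time $k$ only if finding it was correspondingly unlikely. Missing all recent wells at once therefore has probability at most about $k^{-\beta/\beta^\star}$, which is summable exactly when $\beta>\beta^\star$.

\subsection{Divergence of S-ZOPPA below the threshold}

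\begin{theorem}\label{thm:div}
Let $d\ge2$, $\lambda,\delta>0$ and $\varepsilon\in(0,1)$. Suppose that $N_k\ge k$ for large $k$ and that $\beta_k\to\beta\in[0,\beta^\star)$. Then there is $f\in C^\infty(\R^d)$ satisfying Assumption~\ref{ass} such that:
\begin{enumerate}
\item[(i)] $f(y)\ge\|y\|^2/(8\lambda)-2\delta$ for all $y$, and
\[
\frac{1-\varepsilon}{2\lambda}I\preceq\nabla^2f^{\lambda,\delta}(x)\preceq\frac{1+\varepsilon}{2\lambda}I\quad\text{for all }x .
\]
In particular, $\zprox^\delta_{\lambda,f}$ is a contraction of $\R^d$ with factor $(1+\varepsilon)/2$.
\item[(ii)] For every $x^0$, the iterates of Algorithm~\ref{alg} satisfy $\|x^k\|/k\to\infty$ with positive probability.
\item[(iii)] There are a time $k_0$ and a ball $U$ of radius $\sqrt{\lambda\delta}$ such that, from any $x^{k_0}\in U$, this probability is at least $1-\varepsilon$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{app:div}. For $N_k=(k+1)^4$, the objective and the schedule meet every hypothesis of both parts of \cite[Theorem 5.1]{naldi2} other than boundedness, and the conclusion fails. By (i), strong convexity of the envelope does not help. Neither does coercivity of $f$.

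\paragraph{Sketch of proof.}
\textbf{Step 1 - Lanes of wells.} We place narrow wells of very different depths, so that each iterate lands next to the deepest well hit by the batch. A chain of deeper and deeper wells, which we call a lane, carries the iterates outward. Since $f$ is bounded below, a lane cannot go on forever.

\textbf{Step 2 - Forgetting.} Occasionally a sample hits a well so narrow that the next batch misses it. We place this well so that, from it, the rest of the lane is missed as well. The iterate is then picked up by a second, much shallower lane. Spacing the approach according to $(\alpha_j)$ gives this event probability at least $k^{-1+\gamma}$ for some $\gamma>0$. The iterates thus change lane before their lane ends, and climb indefinitely.

\textbf{Step 3 - Shaping the envelope.} We add Gibbs mass on sets too small to be sampled along the escaping trajectory. This makes the envelope nearly quadratic.

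\subsection{Convergence of S-ZOPPA above the threshold}

\begin{theorem}\label{thm:conv}
Let $d\ge1$, let $f$ satisfy Assumption~\ref{ass}, and suppose that $\liminf_k\beta_k>\beta^\star$. For every $x^0$, the iterates of Algorithm~\ref{alg} almost surely satisfy
\[
\sum_k\|x^{k+1}-x^k\|<\infty,\qquad x^k\to\bar x,\qquad\nabla f^{\lambda,\delta}(\bar x)=0,
\]
for a random point $\bar x\in\R^d$.
\end{theorem}
The proof is in Appendix~\ref{app:conv}. Together, Theorems~\ref{thm:div} and~\ref{thm:conv} show that for $d\ge2$ the schedule $\lceil(k!)^\beta\rceil$ gives almost sure convergence on the whole class if $\beta>\beta^\star$, and does not if $0<\beta<\beta^\star$.

\paragraph{Sketch of proof.}
\textbf{Step 1 - What one batch certifies.} A general objective has no wells to count, and the variance of the estimator need not be bounded in $x$. We use truncated weights instead. A change of measure shows that one batch yields a lower bound on the expected truncated weight around every other center. The loss in this bound has an exponential tail, uniformly in $f$, $x$ and $N$.

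\textbf{Step 2 - Growth of the total weight.} Combining $J$ consecutive batches through \eqref{eq:variational} gives $S_k\ge2\min_{1\le j\le J}S_{k-j}$ for all large $k$. So $S_k$ grows at least geometrically.

\textbf{Step 3 - Descent.} The weights are bounded, so a large total weight forces a small sampling error. Coercivity and analyticity of the envelope then give convergence.

\subsection{Discussion on adaptive batch sizes}\label{sec:adaptive}

The last argument suggests prescribing the total weight $S_k$ in place of $N_k$. Given levels $K_k>0$, draw samples one at a time and stop at
\begin{equation}\label{eq:stop}
N_k=\min\Big\{n\ge1:\ \sum_{i=1}^ne^{-f(y_i^k)/\delta}\ge K_k\Big\}.
\end{equation}
This rule is borrowed from the sequential particle filter of Le Gland and Oudjane \cite{legland}.

\begin{theorem}\label{thm:adaptive}
Let $d\ge1$, let $f$ satisfy Assumption~\ref{ass}, and let $(K_k)$ be deterministic with $\sum_k1/K_k<\infty$. Run Algorithm~\ref{alg} with the batch sizes \eqref{eq:stop}. Then, almost surely, $(x^k)$ is bounded, $\sum_k\|\nabla f^{\lambda,\delta}(x^k)\|^2<\infty$, and $\sup_kN_k/K_k<\infty$.
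\end{theorem}
The proof is in Appendix~\ref{app:adaptive}. In particular, on the objectives of Theorem~\ref{thm:div}, the choice $K_k\asymp k\log^2k$ gives almost sure convergence to the minimizer of the envelope with $N_k=O(k\log^2k)$. The implied constant is random and depends on $f$ and $x^0$.

\section{Conclusion}

The assumptions that make ZOPPA converge do not make S-ZOPPA stable with polynomial or geometric batches. In dimension at least two, among schedules with $N_k\ge k$ that have a growth exponent, convergence on the whole class begins at the exponent $\beta^\star$. Stopping each batch according to its total weight avoids this cost.

We have not settled the critical case $\beta=\beta^\star$, nor the lower bound for $d=1$ or for schedules without a growth exponent. Our counterexamples depend on the schedule, and we do not bound their derivatives. Theorem~\ref{thm:div} therefore makes no claim about convex, Lipschitz or $L$-smooth objectives.

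\begin{thebibliography}{99}\small
\bibitem{andrieu} C.~Andrieu and M.~Vihola. Markovian stochastic approximation with expanding projections. \emph{Bernoulli}, 20(2):545--585, 2014.
\bibitem{abs} H.~Attouch, J.~Bolte, and B.~F. Svaiter. Convergence of descent methods for semi-algebraic and tame problems. \emph{Math. Program.}, 137:91--129, 2013.
\bibitem{di} N.~Di, E.~C. Chi, and S.~Wu Fung. Operator splitting with Hamilton--Jacobi-based proximals. arXiv:2601.22370, 2026.
\bibitem{fiedler} C.~Fiedler and G.~Borghi. Semi-global convergence and finite-sample error bounds for model predictive path integral control. arXiv:2611.26406, 2026.
\bibitem{fort} G.~Fort and E.~Moulines. Convergence of the Monte Carlo expectation maximization for curved exponential families. \emph{Ann. Statist.}, 31(4):1220--1259, 2003.
\bibitem{legland} F.~Le Gland and N.~Oudjane. Stability and uniform approximation of nonlinear filters using the Hilbert metric and application to particle filters. \emph{Ann. Appl. Probab.}, 14(1):144--187, 2004.
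\bibitem{naldi} E.~Naldi, H.~Labarri\`ere, C.~Molinari, and S.~Villa. Convergence of zeroth-order proximal point algorithms in the high-temperature regime. arXiv:2605.11929, version of May 2026.
\bibitem{naldi2} E.~Naldi, H.~Labarri\`ere, C.~Molinari, and S.~Villa. Revised version of \cite{naldi}, in which ZOPPA and S-ZOPPA are called s-PPA and 0-PPA. arXiv:2605.11929.
\bibitem{osher} S.~Osher, H.~Heaton, and S.~Wu Fung. A Hamilton--Jacobi-based proximal operator. \emph{Proc. Natl. Acad. Sci. USA}, 120(14), 2023.
\bibitem{rs} H.~Robbins and D.~Siegmund. A convergence theorem for non negative almost supermartingales and some applications. In \emph{Optimizing Methods in Statistics}, pages 233--257. Academic Press, 1971.
\bibitem{wang} J.~Wang, S.~Sharifi, and M.~Fazlyab. Generalized model predictive path integral control as expectation--maximization. arXiv:2606.00317, 2026.
\end{thebibliography}

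\appendix

\section{Preliminaries}

\paragraph{Notation.}
Replacing $f$ by $f(\sqrt{\lambda\delta}\,\cdot)/\delta$ and $x^k$ by $x^k/\sqrt{\lambda\delta}$ reduces all statements to the case $\lambda=\delta=1$, which we assume from now on. We write
\[
w=e^{-f},\qquad Z(x)=\E_{y\sim\mathcal N(x,I)}[w(y)],\qquad F=-\log Z,\qquad T(x)=x-\nabla F(x).
\]
The sampling error is $e_k=x^{k+1}-T(x^k)$, and $\mathcal F_k$ is generated by the batches before batch $k$. The letters $c,C$ denote positive constants that may change from line to line.

\subsection{Basic estimates}

We use Chernoff's bound in the following form: a sum of independent $[0,1]$-valued variables with total mean $M$ is at most $M/2$ with probability at most $e^{-M/8}$.

\begin{lemma}\label{lem:basic}
Let $f\ge0$ satisfy Assumption~\ref{ass}. Then $F\ge0$ and
\begin{equation}\label{eq:descent}
F(x^{k+1})\le F(x^k)-\tfrac12\|\nabla F(x^k)\|^2+\tfrac12\|e_k\|^2 .
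\end{equation}
For $y\sim\mathcal N(x,I)$, the vector $w(y)(y-T(x))$ has mean zero, and
\begin{equation}\label{eq:variance}
\E\|w(y)(y-T(x))\|^2\le Z(x)\,(4F(x)+2d).
\end{equation}
\end{lemma}
\begin{proof}
Since $w\le1$, we have $F\ge0$. Inequality \eqref{eq:descent} follows from $\nabla^2F\preceq I$ and $x^{k+1}-x^k=e_k-\nabla F(x^k)$. Let $\mu_x$ have density $w/Z(x)$ with respect to $\mathcal N(x,I)$. Its mean is $T(x)$, which gives the centering. As $w^2\le w$, the left side of \eqref{eq:variance} is at most $Z(x)\E_{\mu_x}\|y-x\|^2$. By Jensen's inequality,
\[
\E_{\mu_x}\|y-x\|^2\le4\log\E_{\mu_x}e^{\|y-x\|^2/4}\le4\log\big(2^{d/2}/Z(x)\big)\le4F(x)+2d.\qedhere
\]
\end{proof}

\subsection{The critical exponent: proof of Lemma~\ref{lem:constant}}\label{app:constant}

Let $H_j(s)=\frac12(s+j/s)$ and $I_j=[\sqrt{j+1},\sqrt{j+2}]$. On $[\sqrt j,\infty)$ the map $H_j$ is increasing and $\frac12$-Lipschitz. It sends $I_j$ into $I_{j-1}$, because $H_j\ge\sqrt j$ and $H_j(\sqrt{j+2})=(j+1)/\sqrt{j+2}$. The intervals $H_{j+1}\circ\dots\circ H_n(I_n)$ are therefore nested and shrink to a point $\alpha_j$ as $n\to\infty$. This gives existence and uniqueness.

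Evaluating $H_2\circ\dots\circ H_5$ at $\sqrt6$ and $\sqrt7$ gives $1.4467\le\alpha_1\le1.4468$. The sequence $(\alpha_j)$ is nondecreasing, and
\begin{equation}\label{eq:alpha}
\alpha_j^2\le H_{j+1}(\sqrt{j+3})^2=j+1+\frac1{j+3}.
\end{equation}

Let $\phi_j=(j+\ell_j^2-2\ell_j\ell_{j-1})_+$, which is the $j$th term of \eqref{eq:variational}. Let $D_j=2\alpha_{j+1}(\alpha_j-\ell_j)_+$, so that $D_0=2\alpha_0\alpha_1=1+\alpha_1^2$. We claim that
\begin{equation}\label{eq:telescope}
\phi_j\ge D_{j-1}-D_j .
\end{equation}
This is clear if $\ell_{j-1}\ge\alpha_{j-1}$. Otherwise, the identity $j=2\alpha_j\alpha_{j-1}-\alpha_j^2$ gives
\[
j+\ell_j^2-2\ell_j\ell_{j-1}=D_{j-1}+(\ell_j-\alpha_j)(\ell_j+\alpha_j-2\ell_{j-1}).
\]
If $\ell_j\ge\alpha_j$, the last product is nonnegative. If $\ell_j<\alpha_j$, it is at least $-2\alpha_j(\alpha_j-\ell_j)\ge-D_j$. This proves \eqref{eq:telescope}.

Since $D_0\le4$, we may assume that $\sum_{j\le J}\phi_j\le4$. Then $\phi_{i+1}\le8/J$ for some $i$ with $J/2\le i<J$. We have $\ell_i^2\ge i+1-\phi_{i+1}$ and $\alpha_{i+1}/\alpha_i\le\sqrt2$. Hence, by \eqref{eq:alpha},
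\[
D_i\le\frac{2\alpha_{i+1}}{\alpha_i}(\alpha_i^2-\ell_i^2)_+\le3\Big(\frac8J+\frac2J\Big)=\frac{30}J .
\]
Summing \eqref{eq:telescope} over $1\le j\le i$ gives \eqref{eq:variational}.\qed

\subsection{Other related results}

The closest earlier result is \cite[Theorem 5.1]{naldi2}, discussed in the introduction. Di, Chi and Wu Fung \cite{di} prove convergence of sampled splitting methods for convex Lipschitz functions with vanishing temperature. Their batches grow quickly in order to offset the cooling, whereas our temperature is fixed. Fiedler and Borghi \cite{fiedler} give finite-sample guarantees for MPPI on nonconvex objectives with a unique, separated minimizer. Those guarantees hold at low temperature and over a finite horizon, with a batch size that depends on $f$ and on the initial distance.

Wang, Sharifi and Fazlyab \cite{wang} identify the exact iteration as an expectation--maximization algorithm, so S-ZOPPA is a Monte Carlo EM method. In that literature, stability is commonly obtained by modifying the algorithm with restarts or projections on expanding compact sets \cite{fort,andrieu}. Theorems~\ref{thm:div} and~\ref{thm:conv} concern the unmodified iteration. We know of no earlier counterexample of this kind for S-ZOPPA, and of no earlier almost sure convergence theorem under Assumption~\ref{ass} alone.

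\section{Divergence: proof of Theorem~\ref{thm:div}}\label{app:div}

We first describe a periodic arrangement of wells through the exponents of their expected sample counts. We then construct such arrangements for $\beta=0$ and for $0<\beta<\beta^\star$, and finally turn them into objectives.

\subsection{Layouts and ratchets}

Fix $\beta\ge0$. A \emph{layout} consists of linearly independent vectors $u,v\in\R^2$, positive integers $P,P'$, and a finite list of pairs $(p_i,\rho_i)\in\R^2\times\R$, indexed from $i=0$, with $p_0=0$. Its \emph{sites} are the triples $a=(n,m,i)$ with $n,m\in\mathbb Z$. We call $(n,m)$ the \emph{cell} of $a$ and $m$ its \emph{lane}, and we set
\[
p_a=p_i+nu+mv,\qquad t_a=nP+mP',\qquad\rho_a=\rho_i .
\]
The points $p_a$ are required to be distinct. The site $B_{n,m}=(n,m,0)$ is the \emph{station} of its cell.

Sites are ordered lexicographically by $(-m,n,i)$, and ``above'' refers to this order. Higher sites will be deeper wells of $f$. The \emph{exponent} of a site $b$, seen from $a$ at time $k$, is
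\[
E_k(a,b)=\rho_b+\beta(k-t_b)-\|p_a-p_b\|^2 .
\]
Order and exponents are unchanged if all cells are shifted by $(n,m)$ and time is shifted by $nP+mP'$.

A site is \emph{visible} if its exponent is positive. A move from $a$ at time $k$ to $b$ at time $k+1$ has \emph{cost} $(-E_k(a,b))_+$; the case $b=a$ is included. The move is \emph{allowed} if no site above $b$ is visible from $a$ at time $k$. It is \emph{strict} if all sites above $b$ have negative exponent.

A \emph{route} is a finite sequence of allowed moves that starts from $B_{0,0}$ at time $0$ and has total cost at most $1$. A route ends, and is called \emph{complete}, if it is at $B_{1,0}$ at time $P$ or at $B_{0,1}$ at time $P'$.

\begin{definition}
A layout is a \emph{ratchet} if the following conditions hold.
\begin{enumerate}
\item[(R1)] Every incomplete route ends at a time $k<\max(P,P')$, and some site is visible from its last site at that time.
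\item[(R2)] Some route made of strict moves, with total cost less than $1$, is at $B_{0,1}$ at time $P'$.
\end{enumerate}
\end{definition}

\begin{proposition}\label{prop:zero}
For $\beta=0$ there is a ratchet with all $\rho_i<1$.
\end{proposition}
\begin{proof}
Take $u=(1.6,0)$, $v=(0.7,1.7)$, $P=2$, $P'=3$, and three sites per cell:
\begin{center}
\begin{tabular}{@{}lccc@{}}
\toprule
 & $B$ ($i=0$) & $C$ ($i=1$) & $D$ ($i=2$)\\ \midrule
$p_i$ & $(0,0)$ & $(0.9,0)$ & $(0,0.8)$\\
$\rho_i$ & $0.5$ & $0.82$ & $-0.3$\\ \bottomrule
\end{tabular}
\end{center}
Seen from the horizontal axis, every site in a lane $m<0$ has exponent at most
\[
\max(0.82-1.7^2,\,-0.3-0.9^2)=-1.11 .
\]
We list the possible moves.
\begin{itemize}
\item From $B_{0,0}$, the site $C_{0,0}$ has exponent $0.01$ and $D_{0,0}$ has exponent $-0.94$. The higher sites of lane $0$ are at distance at least $1.6$, so their exponents are below $-1$.
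\item From $C_{0,0}$, the site $B_{1,0}$ has exponent $0.01$. The higher sites of lane $0$ have exponent at most $-1.43$.
\item From $D_{0,0}$, the site $C_{-1,1}$, located at $(0,1.7)$, has exponent $0.01$. Every station has exponent at most $-0.14$. Every remaining site has exponent at most $-0.3$.
\end{itemize}
Since $0.94+0.14>1$, the routes are exactly the initial segments of
\[
B_{0,0}\to C_{0,0}\to B_{1,0}\qquad\text{and}\qquad B_{0,0}\to D_{0,0}\to C_{-1,1}\to B_{0,1}.
\]
This gives (R1). The second route is made of strict moves and costs $0.94$, which gives (R2).
\end{proof}

\begin{proposition}\label{prop:positive}
For every $\beta\in(0,\beta^\star)$ there is a ratchet.
\end{proposition}
\begin{proof}
\textbf{Step 1 - The layout.} Choose $\omega_0\in(0,1)$ with $\beta(1+\omega_0+(\alpha_1+2\omega_0)^2)<1$. For a large integer $J$, put
\[
\ell_0=0,\qquad\ell_j=\alpha_j+\omega(j+1)\quad(1\le j\le J),\qquad\Lambda=\ell_J ,
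\]
where $\omega\in[\omega_0/2,\omega_0]$ is chosen so that $\Lambda$ is a multiple of $10$. Then $0<\ell_j-\ell_{j-1}\le2$ for $j\ge2$, and $J=o(\Lambda^2)$. In this proof, $o(\cdot)$ refers to $J\to\infty$.

For $j\ge2$, the Lipschitz bound on $H_j$ gives $H_j(\ell_j)\le\alpha_{j-1}+\omega(j+1)/2<\ell_{j-1}$. Equivalently,
\begin{equation}\label{eq:forget}
j+(\ell_j-\ell_{j-1})^2-\ell_{j-1}^2<0,\qquad2\le j\le J .
\end{equation}
Set
\[
u=\sqrt\beta\Lambda\,(0.5,0.8),\quad v=\sqrt\beta\Lambda\,(1.75,0),\quad P=0.4\Lambda^2,\quad P'=0.1\Lambda^2,\quad k_\star=0.05\Lambda^2 .
\]
The sites of cell $(0,0)$, in increasing order, are $A_J=B_{0,0},A_{J-1},\dots,A_0$. We place $A_j$ at $\sqrt\beta(\Lambda-\ell_j,0)$ and take
\[
\rho_{A_J}=0.9\beta\Lambda^2,\qquad
\rho_{A_{j-1}}=\beta\big(j-k_\star+(\ell_j-\ell_{j-1})^2\big)\quad(2\le j\le J),\qquad
\rho_{A_0}=-\beta(k_\star+\omega).
\]
Different cells lie on disjoint horizontal segments, so this is a layout.

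\textbf{Step 2 - Exponents on the large scale.} Write $\tau=k/\Lambda^2$ and $\bar E=E_k/(\beta\Lambda^2)$. Consider an observing site in cell $(0,0)$, at $\sqrt\beta\Lambda(\xi,0)$ with $0\le\xi\le1$. The station $B_{n,m}$ has
\begin{equation}\label{eq:station}
\bar E=0.9+\tau-0.4n-0.1m-(\xi-0.5n-1.75m)^2-0.64n^2 .
\end{equation}
The other sites of cell $(n,m)$ satisfy, uniformly,
\begin{equation}\label{eq:track}
\bar E\le\tau-0.05-0.4n-0.1m-(|0.5n+1.75m|-1)_+^2-0.64n^2+o(1).
\end{equation}
Call a site \emph{out of reach} if $\bar E\le-0.04$. For large $J$ its exponent is then below $-1$, so no route moves to it. We take $J$ so large that the $o(1)$ term is at most $0.01$, and omit that term from the numerical bounds below.

\emph{(a) For $\tau\le0.4$, every site above $B_{1,0}$ is out of reach.} Write $\mu=-m\ge0$. Suppose first that $\mu\ge\max(1,2n)$. Then
\[
0.5n+1.75m\le-1.5\mu,\qquad|0.5n+1.75m|-1\ge0.75\mu .
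\]
Also $0.4n+0.64n^2\ge0$ for every integer $n$. So \eqref{eq:station} is at most $1.3+0.1\mu-2.25\mu^2$, and \eqref{eq:track} is at most $0.35+0.1\mu-0.5625\mu^2$. Both are below $-0.1$.

In the remaining case, $n\ge1$ and $\mu<2n$. Then \eqref{eq:track} is at most $0.35-0.2n-0.64n^2\le-0.49$. For $n\ge2$, \eqref{eq:station} is at most $1.3-0.2n-0.64n^2<-1$. The only station left is $B_{1,-1}$, which has $\bar E\le1-1.25^2-0.64<-1$.

\emph{(b) The site $B_{1,0}$ is out of reach for $\tau\le0.05$, and it is visible at time $P-1$.} Indeed, it has $\bar E=\tau-0.14-(\xi-0.5)^2$.

\emph{(c) Suppose that $\xi\ge0.9$ and $0\le\tau\le0.06$. Then $B_{0,1}$ is visible, and all sites strictly between $B_{0,1}$ and $B_{0,0}$ in the order are out of reach.} For $B_{0,1}$ we have $\bar E\ge0.8-0.85^2>0$. The sites in between have either $m=1$ and $n\ge0$, or $m=0$ and $n\le-1$. In the first case, \eqref{eq:track} is at most $-0.09$, and for $n\ge1$ \eqref{eq:station} is at most $-0.18$. In the second case, \eqref{eq:track} is at most $-0.23$, and \eqref{eq:station} is at most $0.96-0.24-1.4^2<-1$.

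\emph{(d) A route that reaches $B_{1,0}$ by time $P$, or $B_{0,1}$ by time $P'$, can only wait there until it is complete. While it waits, the station is visible and the moves are strict and free.} By translation, it suffices to look from $B_{0,0}$ at times $-P\le k<0$. The station itself has $\bar E\ge0.5$. All higher sites are out of reach by \eqref{eq:track}, (a) and (b).

\textbf{Step 3 - Condition (R1).} Suppose that a route is in cell $(0,0)$ at a time $0\le k<P$. If its current site or $B_{0,0}$ is visible, then by (a) its next site is in cell $(0,0)$ or is $B_{1,0}$.

If neither is visible, then $\xi^2\ge0.9$ by \eqref{eq:station}. Moreover $\tau\le0.06$, because the current site has $\bar E\ge\tau-0.05-o(1)$. By (c), the site $B_{0,1}$ is visible and is the only additional destination. A move to it arrives before time $P'$.

At time $P-1$, a route still in cell $(0,0)$ can only move to $B_{1,0}$, by (a) and (b). Together with (d), this proves (R1).

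\textbf{Step 4 - Condition (R2).} Consider the sequence that waits at $A_J$ until time $k_\star-J$, is at $A_j$ at time $k_\star-j$ for $J\ge j\ge0$, then moves to $B_{0,1}$ and waits there. Up to time $k_\star$, all sites above cell $(0,0)$ are out of reach, by (a) and (b).

Seen from $A_j$ at time $k_\star-j$, the site $A_{i-1}$ with $2\le i\le j$ has exponent
\[
\beta\big(i-j+(\ell_i-\ell_{i-1})^2-(\ell_j-\ell_{i-1})^2\big).
\]
This is zero for $i=j$ and negative for $i<j$. The site $A_0$ has exponent $-\beta(j+\omega+\ell_j^2)$. So every move $A_j\to A_{j-1}$ is strict. All of them are free except $A_1\to A_0$, which costs $\beta(1+\omega+\ell_1^2)<1$.

Before time $k_\star-J$, these exponents seen from $A_J$ are all negative, and $A_J$ is visible. Thus the initial waiting moves are strict and free.

Finally, look from $A_0$ at time $k_\star$. The site $A_0$ has exponent $-\beta\omega$. The sites $A_1,\dots,A_{J-1}$ have negative exponents by \eqref{eq:forget}, and $A_J$ has $\bar E=-0.05$. By (c), the move to $B_{0,1}$ is strict and free. Property (d) completes the route.
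\end{proof}

\subsection{From a ratchet to an objective}

Let $(N_k)$ be as in Theorem~\ref{thm:div}, and take the ratchet of Proposition~\ref{prop:zero} or~\ref{prop:positive}. In both cases $k^{\rho_i}/N_k\to0$ for every $i$. For $\beta=0$ this uses $\rho_i<1$, and for $\beta>0$ the schedule is superpolynomial. Moreover, for large $k$,
\begin{equation}\label{eq:ratio}
|\log(N_{k+1}/N_k)|\le(\beta+1)\log k,\qquad\text{and hence}\qquad\log N_k=O(k\log k).
\end{equation}

\paragraph{Positions and widths.}
Fix a large $m_0$ and \emph{keep} the sites with $m\ge m_0$ and $0\le n\le3^m$. Kept sites satisfy $\|p_a\|\asymp t_a\ge m_0$. Identify $\R^2$ with a coordinate plane of $\R^d$, and put
\[
z_a=s_ap_a,\qquad s_a=\sqrt{2\log\|p_a\|}.
\]
If $\|p_b\|\le\|p_a\|$, then $(s_a-s_b)\|p_b\|\le2\|p_b\|\log(\|p_a\|/\|p_b\|)/s_a$. Therefore
\begin{equation}\label{eq:distortion}
\|z_a-z_b-s_a(p_a-p_b)\|\le2\|p_a-p_b\|/s_a .
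\end{equation}
Let $U_a$ be the open unit ball centered at $z_a$. Let the \emph{well} $W_a$ be the concentric closed ball with
\[
\vol(W_a)=t_a^{\rho_a}/N_{t_a}.
\]
The points $p_a$ are uniformly separated, by periodicity. So for $m_0$ large the balls $U_a$ are disjoint, and every well has radius less than $1/4$. Choose smooth functions $\chi_a:\R^d\to[0,1]$, equal to $1$ on $W_a$ and supported in $U_a$, with $\vol(\supp\chi_a\setminus W_a)\le e^{-\|z_a\|^2}$.

\paragraph{Depths.}
Let $L_b=\max_{k\le2t_b}4kN_k$. Each kept site has only finitely many kept sites above it. We can therefore choose numbers $\eta_a>0$ recursively, from the top down, so that
\[
\eta_a\le\tfrac14\inf_{y\in U_a}e^{-\|y\|^2/2},\qquad\eta_a\le\frac{\eta_b}{2L_b}\quad\text{for every kept $b$ above $a$}.
\]
Next choose a smooth function $w_0>0$ with
\[
w_0(y)\le\tfrac14e^{-\|y\|^2/2},\qquad w_0(y)\le\frac{\eta_b}{2L_b}\quad\text{for every kept $b$ with }t_b\le2\|y\|.
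\]
This is possible because only finitely many constraints apply on each bounded set. The function
\[
\psi_0(y)=e^{\|y\|^2/2}\Big(w_0(y)+\sum_a\eta_a\chi_a(y)\Big)
\]
is smooth and takes values in $(0,1/2]$.

\paragraph{Shaping the envelope.}
Tile $\R^d$ by a grid of cubes $Q$ of side $\kappa\le d^{-1/2}$, and let $R_Q=\sup_{y\in Q}\|y\|$. For each cube choose a smooth $\psi_Q\ge0$, compactly supported in its interior, with
\[
\vol(\supp\psi_Q)\le\kappa^de^{-R_Q^2/4},\qquad\psi_Q\le2e^{R_Q^2/4},\qquad\int_Q(\psi_0+\psi_Q)=\kappa^d .
\]
Define
\[
\psi=\psi_0+\sum_Q\psi_Q,\qquad f(y)=\tfrac12\|y\|^2-\log\psi(y).
\]
Let $\mathcal X$ be the union of all the sets $\supp\psi_Q$ and $\supp\chi_a\setminus W_a$. By construction,
\begin{equation}\label{eq:exceptional}
\int_{\mathcal X}e^{\|y\|^2/8}\,dy<\infty,\qquad w=w_0+\sum_a\eta_a\mathbf 1_{W_a}\quad\text{outside }\mathcal X .
\end{equation}

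\begin{proof}[Proof of Theorem~\ref{thm:div}(i)]
The function $f$ is smooth. Since $\psi(y)\le3e^{(\|y\|+1)^2/4}$, we have $f(y)\ge\|y\|^2/8-2$, so Assumption~\ref{ass} holds. Completing the square gives
\[
Z(x)=2^{-d/2}e^{-\|x\|^2/4}(1+q(x)),\qquad q(x)=\pi^{-d/2}\int e^{-\|y-x/2\|^2}(\psi(y)-1)\,dy .
\]
Let $g(y)$ be $e^{-\|y-x/2\|^2}$ or one of its $x$-derivatives of order at most two. On each cube, $\psi$ is nonnegative with average $1$. Hence
\[
\Big|\int g\,(\psi-1)\Big|\le\sum_Q\kappa^d\cdot\sqrt d\,\kappa\sup_Q\|\nabla g\|\le C\kappa ,
\]
where $C$ depends only on $d$. So $q$ and its first two derivatives are uniformly $O(\kappa)$. It follows that $\nabla^2F=\frac12I+O(\kappa)$ uniformly, and it remains to take $\kappa$ small. The contraction property follows from \eqref{eq:known}.
\end{proof}

\subsection{The iterates follow the ratchet}

For a large $m_1$, call a cell $(n,m)$ \emph{inner} if $m\ge m_1$ and $m_1\le n\le2^m$. Routes from such a cell are defined by translation. The iterates \emph{follow} a route if $x^k\in U_a$ whenever the route is at $a$ at time $k$.

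\begin{lemma}\label{lem:cell}
There is $\gamma\in(0,1)$ such that the following holds for all large $m_1$. Let $(n,m)$ be inner, let $t=nP+mP'$, and condition on any $x^t\in U_{B_{n,m}}$. Then the iterates follow a complete route with probability at least $1-t^{-1-\gamma}$. They follow the route of (R2) with probability at least $t^{-1+\gamma}$.
\end{lemma}
\begin{proof}
For fixed $k$ and $a$, the exponent $E_k(a,b)$ tends to $-\infty$ as the cell of $b$ moves away. With (R1), this shows that there are finitely many routes. Suppose that an incomplete route is at $a$ at time $k$, and that $x^k\in U_a$. Then $0\le k-t\le C$, and the cell of $a$ is at bounded distance from $(n,m)$. All estimates below are uniform over these situations as $t\to\infty$.

\textbf{Step 1 - Expected counts.} For a kept site $b$, let $\nu_b$ be the expected number of samples of batch $k$ in $W_b$. Let $r$ be the $\ell^1$-distance from the cell of $b$ to $(n,m)$.

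For large $r$ we have $\|p_a-p_b\|\ge cr$ and $|k-t_b|\le Cr$. So \eqref{eq:ratio} and \eqref{eq:distortion} give
\[
\nu_b\le\max(k,t_b)^{Cr-cr^2}.
\]
We can thus fix $r_0$ so that the wells with $r\ge r_0$ have total expected count at most $t^{-2}$. We also take $r_0$ so large that all sites with exponent at least $-1$ have $r<r_0$.

Call the sites with $r<r_0$ \emph{near}. For large $m_1$ all near sites are kept. If $b$ is near and $y\in W_b$, then \eqref{eq:distortion} gives $\frac12\|y-x^k\|^2=(\|p_a-p_b\|^2+o(1))\log t$. Also $N_k/N_{t_b}=t^{\beta(k-t_b)+o(1)}$. Hence
\begin{equation}\label{eq:count}
\nu_b=t^{E_k(a,b)+o(1)}\qquad\text{for near }b .
\end{equation}

\textbf{Step 2 - The highest well that is hit determines the move.} Call batch $k$ \emph{regular} if all its samples lie within distance $k$ of $x^k$, none lies in $\mathcal X$ or in a well that is not near, and every visible well is hit.

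Since $\|x^k\|\asymp k\sqrt{\log k}$, the first condition implies that all samples have norm at least $k$. By \eqref{eq:ratio} and \eqref{eq:exceptional}, the probability that some sample is too far or lies in $\mathcal X$ is at most $CN_ke^{-k^2/8}=o(t^{-2})$. A visible well is missed with probability at most $e^{-\nu_b}\le e^{-t^c}$. So the batch is regular with probability $1-O(t^{-2})$.

By (R1), a regular batch hits some well. Let $b$ be the highest site whose well is hit. Then $b$ is near, the move $a\to b$ is allowed, and $k/2\le t_b\le2k$. A sample in $W_b$ has weight at least $\eta_b$. Every sample outside $W_b$ has weight at most $\eta_b/L_b\le\eta_b/(4kN_k)$ and lies within $3k$ of $z_b$. Therefore
\[
\|x^{k+1}-z_b\|<\frac14+\frac{3k}{4k}=1,
\]
that is, $x^{k+1}\in U_b$.

\textbf{Step 3 - Probabilities of routes.} By \eqref{eq:count}, the probability that the batch is regular and produces a given move of cost $s$ is at most $\min(1,\nu_b)\le t^{-s+o(1)}$.

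Suppose that the iterates do not follow a complete route. Then either an irregular batch occurs along an incomplete route, or regular batches extend an incomplete route by a move to a near site that brings the total cost above $1$. There are finitely many such extensions, so their costs are at least $1+c$. Multiplying conditional probabilities bounds the failure probability by $O(t^{-2})+t^{-1-c+o(1)}$.

For a strict move $a\to b$, the near wells above $b$ have total expected count $o(1)$. So they are all missed with probability $1-o(1)$. Conditionally on this, $W_b$ is hit with probability at least $1-e^{-\nu_b}$. A strict move of cost $s<1$ thus occurs with probability at least
\[
(1-o(1))(1-e^{-\nu_b})-O(t^{-2})=t^{-s+o(1)}.
\]
Multiplying along the route of (R2), whose total cost is less than $1$, proves the second claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:div}(ii) and (iii)]
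Take $k_0=m_1(P+P')$ and $U=U_{B_{m_1,m_1}}$, and let $x^{k_0}\in U$. Each complete route increases $n$ or $m$ by one, and it ends at the station of the new cell at the time required by Lemma~\ref{lem:cell}. We apply that lemma repeatedly, until the iterates fail to follow a complete route or reach a cell that is not inner.

The starting times of the routes are distinct. So the first kind of failure has probability at most $\sum_{t\ge k_0}t^{-1-\gamma}$.

Before any failure, lane $m$ is entered with $n\le2^{m-1}$. To leave the inner cells in that lane, the iterates must miss the route of (R2) at least $2^{m-1}$ times in a row, at times $t\le(P+P')2^m$. This has probability at most $\exp(-c2^{\gamma m})$.

The total failure probability is therefore at most
\[
\sum_{t\ge k_0}t^{-1-\gamma}+\sum_{m\ge m_1}\exp(-c2^{\gamma m}),
\]
which is below $\varepsilon$ for large $m_1$. If no failure occurs, then $\|x^k\|\asymp k\sqrt{\log k}$. This proves (iii).

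From any $x^0$, there is positive probability that all samples of batch $k_0-1$ fall in $U$. In that case $x^{k_0}\in U$ by convexity, so (ii) follows from (iii).
\end{proof}

\section{Convergence: proof of Theorem~\ref{thm:conv}}\label{app:conv}

Adding a constant to $f$ does not change the iterates, so we assume that $f\ge0$. For $z\in\R^d$ and $t>0$, define the expected truncated weight
\[
G(z,t)=\E_{y\sim\mathcal N(z,I)}\big[\min(w(y)/t,1)\big].
\]
It is positive, continuous, and nonincreasing in $t$.

\subsection{What one batch certifies}

The next lemma uses the exponential change of measure familiar from the Cram\'er--Chernoff method.

\begin{lemma}\label{lem:batch}
Let $y_1,\dots,y_N\sim\mathcal N(x,I)$ be independent. Put $S=\sum_iw(y_i)$ and $x^+=S^{-1}\sum_iw(y_i)y_i$. Let $\sigma\in[0,\infty]$ be the least number such that, for all $z\in\R^d$,
\begin{equation}\label{eq:certificate}
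\log\big(NG(z,S)\big)\ge\tfrac12\|x^+-x\|^2-\tfrac12\|x^+-z\|^2-\|z-x\|-\|x^+-x\|-\sigma .
\end{equation}
Then $\Prob(\sigma>s)\le C_de^{-s}$ for all $s\ge0$, where $C_d$ depends only on $d$.
\end{lemma}
\begin{proof}
By continuity, rational $z$ suffice in \eqref{eq:certificate}, so $\sigma$ is measurable. Let $g_z(y)=\frac12\|y-x\|^2-\frac12\|y-z\|^2$. This function is affine with gradient $z-x$, and $e^{g_z}$ is the density of $\mathcal N(z,I)$ with respect to $\mathcal N(x,I)$.

Fix $z$ and $t>0$. On the event $S\ge t$ we have $w(y_i)/S\le\min(w(y_i)/t,1)$. Jensen's inequality then gives
\[
e^{g_z(x^+)}\le\sum_i\frac{w(y_i)}Se^{g_z(y_i)}\le\sum_i\min(w(y_i)/t,1)\,e^{g_z(y_i)} .
\]
The last sum has expectation $NG(z,t)$. By Markov's inequality, for every cube $Q$,
\begin{equation}\label{eq:markov}
\Prob(S\ge t,\ x^+\in Q)\le NG(z,t)\,e^{-\inf_Qg_z}.
\end{equation}

Partition $\R^d$ into a grid of cubes of diameter $1$ with a vertex at $x$, and let $\pi_Q=e^{-s-\dist(x,Q)}$. Let $\mathcal I_Q$ be the deterministic set of those $t>0$ for which some $z$ makes the right side of \eqref{eq:markov} smaller than $\pi_Q$. By monotonicity of $G$, this set is empty or a half-line. Applying \eqref{eq:markov} at its minimum, or along a sequence decreasing to its infimum, gives
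\[
\Prob(S\in\mathcal I_Q,\ x^+\in Q)\le\pi_Q .
\]
If $x^+\in Q$, then $g_z(x^+)-\|z-x\|\le\inf_Qg_z$ and $\|x^+-x\|\ge\dist(x,Q)$. So $\sigma>s$ and $x^+\in Q$ together imply $S\in\mathcal I_Q$. Summing over the cubes proves the lemma with $C_d=\sum_Qe^{-\dist(x,Q)}$.
\end{proof}

\subsection{Growth of the total weight}

\begin{proposition}\label{prop:growth}
If $\liminf_k\beta_k>\beta^\star$, there is an integer $J\ge2$ such that $\inf_k2^{-k/J}S_k>0$ almost surely.
\end{proposition}
\begin{proof}
Fix $\beta$ with $\beta^\star<\beta<\liminf_k\beta_k$. Since $1/\beta<1+\alpha_1^2$, we can choose an even $J$, then $\theta>1$ and $\epsilon\in(0,1)$, such that
\begin{equation}\label{eq:choice}
\theta/\beta+J\epsilon<1+\alpha_1^2-30/J .
\end{equation}
For large $k$ we have $N_k/N_{k-j}\ge k^{\beta j}$ for $1\le j\le J$.

\textbf{Step 1 - The total loss in a window.} Let $\sigma_k$ be the variable of Lemma~\ref{lem:batch} for batch $k$. Fix $s\in(1/\theta,1)$. By that lemma, $\E[e^{s\sigma_k}\mid\mathcal F_k]$ is bounded by a constant. Successive conditioning and Markov's inequality give
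\[
\Prob\Big(\sum_{j=1}^J\sigma_{k-j}>\theta\log k\Big)\le Ck^{-s\theta}.
\]
By the Borel--Cantelli lemma, almost surely,
\begin{equation}\label{eq:window}
\sum_{j=1}^J\sigma_{k-j}\le\theta\log k\qquad\text{for all large }k .
\end{equation}

\textbf{Step 2 - Some recent batch is remembered.} Let $\underline S_k=\min_{1\le j\le J}S_{k-j}$. We claim that, for large $k$, the inequality in \eqref{eq:window} implies
\begin{equation}\label{eq:remember}
N_kG(x^k,\underline S_k)\ge k^{\beta\epsilon}.
\end{equation}
Suppose not. Then $N_kG(x^k,S_{k-j})<k^{\beta\epsilon}$ for all $1\le j\le J$. Put $h=\beta\log k$ and
\[
\ell_j=\frac{\|x^{k-j}-x^k\|}{\sqrt{2h}},\qquad r_j=\frac{\|x^{k-j+1}-x^{k-j}\|}{\sqrt{2h}} .
\]
Then $\ell_0=0$ and $r_j\ge|\ell_j-\ell_{j-1}|$. Since \eqref{eq:certificate} holds for all $z$ at once, we may apply it to batch $k-j$ with $z=x^k$. Dividing by $h$ gives
\begin{equation}\label{eq:terms}
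j+r_j^2-\ell_{j-1}^2\le\epsilon+\frac{\sigma_{k-j}}h+\sqrt{\frac2h}\,(\ell_{j-1}+2r_j).
\end{equation}
We have $\sigma_{k-j}/h\le\theta/\beta$ and $\ell_j\le\ell_{j-1}+r_j$. Induction on $j$ in \eqref{eq:terms} therefore bounds all $r_j$ and $\ell_j$, for $h\ge1$, by a constant depending only on $J$ and $\theta/\beta$. The last term of \eqref{eq:terms} is thus $O(h^{-1/2})$.

The right side of \eqref{eq:terms} is nonnegative, so we may take positive parts and sum:
\[
\sum_{j=1}^J\big(j+(\ell_j-\ell_{j-1})^2-\ell_{j-1}^2\big)_+\le J\epsilon+\theta/\beta+O(h^{-1/2}).
\]
For large $k$ this contradicts \eqref{eq:variational} and \eqref{eq:choice}, which proves the claim.

\textbf{Step 3 - Doubling.} Both $x^k$ and $\underline S_k$ are $\mathcal F_k$-measurable, and
\[
S_k/\underline S_k\ge\sum_i\min(w(y_i^k)/\underline S_k,1).
\]
Given $\mathcal F_k$, the right side is a sum of independent $[0,1]$-valued variables with total mean $N_kG(x^k,\underline S_k)$. By Chernoff's bound, for large $k$, the probability that \eqref{eq:remember} holds and $S_k<2\underline S_k$ is at most $\exp(-k^{\beta\epsilon}/8)$. This is summable.

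Hence, almost surely, $S_k\ge2\underline S_k$ for all large $k$. From then on $\underline S_k$ is nondecreasing and $\underline S_{k+J}\ge2\underline S_k$. The proposition follows.
\end{proof}

\subsection{Boundedness and convergence}

\textbf{Step 1 - The sampling errors.} Let $M_k=N_kZ(x^k)=\E[S_k\mid\mathcal F_k]$. Since $S_ke_k=\sum_iw(y_i^k)(y_i^k-T(x^k))$, estimate \eqref{eq:variance} gives
\[
\E[\|S_ke_k\|^2\mid\mathcal F_k]\le M_k(4F(x^k)+2d).
\]
By the conditional Markov inequality and the Borel--Cantelli lemma, almost surely, for all large $k$,
\[
S_k\le k^2M_k,\qquad\|S_ke_k\|^2\le k^2M_k(4F(x^k)+2d).
\]
The first inequality and Proposition~\ref{prop:growth} give $M_k\ge c2^{k/J}/k^2$ eventually, with a random $c>0$. The event $\{M_k\ge k,\ S_k\le M_k/2\}$ has probability at most $e^{-k/8}$. So $S_k\ge M_k/2$ eventually as well. Almost surely, we conclude that
\begin{equation}\label{eq:errors}
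\|e_k\|^2\le Ck^42^{-k/J}(1+F(x^k))\qquad\text{for all large }k,
\end{equation}
with a random finite $C$. The rest of the proof is pathwise.

\textbf{Step 2 - Boundedness.} By \eqref{eq:descent} and \eqref{eq:errors}, for large $k$,
\[
1+F(x^{k+1})\le(1+Ck^42^{-k/J})(1+F(x^k)).
\]
So $F(x^k)$ is bounded, and $(x^k)$ is bounded by coercivity. Then \eqref{eq:errors} gives $\|e_k\|\le\varrho^k$ for some $\varrho\in(0,1)$ and all large $k$.

\textbf{Step 3 - Finite length.} As in \cite{naldi}, we use the following case of \cite[Theorem 2.9]{abs}. Let $\Phi$ be real analytic and let $(z^k)$ be bounded. Suppose that, for some $c,C>0$,
\[
\Phi(z^{k+1})+c\|z^{k+1}-z^k\|^2\le\Phi(z^k),\qquad\|\nabla\Phi(z^{k+1})\|\le C\|z^{k+1}-z^k\|.
\]
Then $(z^k)$ has finite length and converges to a critical point of $\Phi$.

We absorb the errors by the standard device of an extra variable. Let
\[
\Phi(x,s)=F(x)+s^2,\qquad z^k=(x^k,s_k),\qquad s_k=\varrho^k\sqrt{2/(1-\varrho^2)},
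\]
and write $\Delta_k=x^{k+1}-x^k$. We have $\|\nabla F(x^k)\|^2\ge\frac12\|\Delta_k\|^2-\|e_k\|^2$ and $s_k^2-s_{k+1}^2=2\varrho^{2k}$. So \eqref{eq:descent} gives, for large $k$,
\[
\Phi(z^{k+1})\le\Phi(z^k)-\tfrac14\|\Delta_k\|^2-\varrho^{2k}.
\]
If $L$ is a Lipschitz constant of $\nabla F$ on a ball containing the trajectory, then also
\[
\|\nabla F(x^{k+1})\|\le(1+L)\|\Delta_k\|+\varrho^k .
\]
Both $s_{k+1}$ and $s_k-s_{k+1}$ are positive constant multiples of $\varrho^k$. The two hypotheses therefore hold for all large $k$, and Theorem~\ref{thm:conv} follows.\qed

\section{Adaptive batches: proof of Theorem~\ref{thm:adaptive}}\label{app:adaptive}

Subtracting $\min f$ from $f$ amounts to multiplying all the levels $K_k$ by one constant. So we may again assume that $w\le1$.

Condition on $\mathcal F_k$. The weights are independent, identically distributed and positive, so $N_k$ is a stopping time with finite mean. Also $K_k\le S_k\le K_k+1$. Wald's first identity gives
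\[
Z(x^k)\,\E[N_k\mid\mathcal F_k]=\E[S_k\mid\mathcal F_k]\le K_k+1 .
\]
Wald's second identity for the centered vectors $w(y_i^k)(y_i^k-T(x^k))$, together with \eqref{eq:variance}, gives
\[
\E[\|e_k\|^2\mid\mathcal F_k]\le\frac{\E[\|S_ke_k\|^2\mid\mathcal F_k]}{K_k^2}\le b_k(4F(x^k)+2d),\qquad b_k=\frac{K_k+1}{K_k^2}.
\]
The sequence $(b_k)$ is summable, and \eqref{eq:descent} yields
\[
\E[F(x^{k+1})\mid\mathcal F_k]\le(1+2b_k)F(x^k)+db_k-\tfrac12\|\nabla F(x^k)\|^2 .
\]
The Robbins--Siegmund theorem \cite{rs} concerns nonnegative adapted sequences with $\E[V_{k+1}\mid\mathcal F_k]\le(1+a_k)V_k+a_k'-Y_k$ and $\sum_k(a_k+a_k')<\infty$. It states that, almost surely, $V_k$ has a finite limit and $\sum_kY_k<\infty$. Thus $F(x^k)$ converges and $\sum_k\|\nabla F(x^k)\|^2<\infty$ almost surely. In particular, $(x^k)$ is bounded and $\inf_kZ(x^k)>0$.

Finally, Chernoff's bound gives
\[
\Prob\big(N_k>\lceil2K_k/Z(x^k)\rceil\ \big|\ \mathcal F_k\big)\le e^{-K_k/4}\le4/K_k .
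\]
By the Borel--Cantelli lemma, $\sup_kN_k/K_k<\infty$ almost surely.\qed

\end{document}
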